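# The parallel time of greedy approximation and learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonal super greedy algorithm (OSGA) saves iterations by selecting many atoms at once, but its guarantees require a step-size of order at most $1/M$, where $M$ is the coherence of the dictionary. We ask what *any* algorithm can achieve in few rounds. A round may be an arbitrary computation of polynomial work and polylogarithmic depth, and the dictionary may be preprocessed without limit. We prove that approximating the convex hull to squared error $MT^{-3-\eta}$, with any polynomial number of atoms, simulates $T$ steps of an arbitrary small-memory computation. Assuming that such computations have no general parallel speed-up, we draw three conclusions. For arbitrary dictionaries, the best squared error with $K$ atoms and $d$ rounds is $K^{-1}+d^{-3}$, up to subpolynomial factors. For incoherent dictionaries, no algorithm with subpolynomially many rounds polynomially improves on a single OSGA step. In regression, a sparse estimator needs $n^{1/6-o(1)}$ rounds to reach the greedy learning rate, and this exponent is sharp.

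## 1. Introduction

Greedy algorithms build a sparse approximant one atom at a time. If $f$ lies in the symmetric convex hull of any set of unit vectors, then $K$ iterations of the orthogonal greedy algorithm (OGA) leave a squared error of at most $1/K$ [10]. This is a constructive counterpart of the approximate Carathéodory theorem [23], and it leads to the learning rate $(n/\log n)^{-1/2}$ [2]. The price is that the iterations run one after another.

Super greedy algorithms were designed to lower this price. Liu and Temlyakov [21] showed that about $1/(2M)$ atoms can be taken at once without loss. Fang, Lin and Xu [14] carried the idea over to general targets and to supervised learning, and Wei and Ye [24] studied it under the restricted isometry property. The concluding remarks of [14] ask which condition on the dictionary is really needed and how large the step-size can be. Behind both lies a question that does not depend on the greedy criterion. How small an error can be reached in $d$ rounds, if atoms may be chosen in any way and far more of them may be spent?

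The closest results concern oracle models. Separating points with margin $\varrho$ takes $\widetilde\Theta(\varrho^{-2/3})$ matrix-vector products for deterministic algorithms, by Kornowski and Shamir [20] and Karmarkar, O'Carroll and Sidford [17]; see [25] for randomized lower bounds. Parallel depth $\widetilde O(\varrho^{-2/3})$ was obtained in [18]. Oracle lower bounds do not constrain an algorithm that holds the dictionary, since it can solve a least squares problem over all atoms in one round. In complexity theory, linear programming is P-complete [11], and Kalai, Raz and Regev [16] showed that it stays hard to approximate after preprocessing. Those results do not determine the rates attainable on a normalized dictionary.

We give an unconditional reduction from sequential computation to sparse approximation. Under a sequentiality hypothesis stated in Section 2, it shows that $d$ rounds cannot reach squared error $Md^{-3-\delta}$ with any polynomial number of atoms. In particular, polylogarithmic depth and polynomial work give *no polynomial rate at all* on general dictionaries, not even $K^{-0.001}$. The depth exponent of [18] is also optimal among all algorithms of polynomial work.

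The proof represents machine states by nearly orthogonal vectors, and each machine step by a sum of a few atoms. Ordinary hashing with $q$ seeds uses $q$ atoms per step and leaves correlations of at least $1/q$, which an algorithm with extra atoms can exploit. Our main new tool is a signed hashing scheme that uses $kq$ atoms per step and leaves correlations of at most $q^{-k/2}$, for any fixed $k$.

Several ingredients are borrowed. Chains of differences underlie the lower bound in [20]. Encoding a computation along a clock follows the Feynman–Kitaev construction [19], and the use of nearly orthogonal state vectors follows fingerprinting [8]. Signed weights were used for error reduction, in a different way, in [7]. Our matching upper bound adapts the reweighting technique of [9, 12].

Section 2 recalls the algorithms and fixes the model. Section 3 states the results, Section 4 contains the proofs, and Section 5 discusses their scope.

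## 2. Greedy-type algorithms and parallel time

Let $\mathcal D=\{g_1,\dots,g_N\}$ be a set of unit vectors in a real Hilbert space. Its coherence is $\max_{i\ne j}|\langle g_i,g_j\rangle|$. Put

$$\|h\|_{\mathcal L_1}=\min\Big\{\sum_j|c_j|:h=\sum_jc_jg_j\Big\},\qquad A_1(\mathcal D)=\{h:\|h\|_{\mathcal L_1}\le1\}.$$

An iteration of OSGA with step-size $s$ adds the $s$ atoms most correlated with the residual, and then projects $f$ onto the span of all atoms chosen so far. The case $s=1$ is OGA. We recall the following bound of Liu and Temlyakov [21].

**Lemma 2.1.** *If the coherence is at most $M$, $s\le(2M)^{-1}+1$ and $f\in A_1(\mathcal D)$, then the squared error of OSGA after $m$ iterations is at most $40.5/(sm)$.*

Thus a single iteration reaches squared error $81M$.

For computational statements, vectors have rational coordinates and $L$ is the bit length of the input, including the dictionary. Logarithms are to base two. A **$d$-round algorithm** with budget $K$ is a family of randomized Boolean circuits of fan-in two with

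$$\text{size}\le(LKd)^c,\qquad\text{depth}\le d\log^c(LKd),$$

where $c$ is a constant. The circuit may depend on the dictionary in any way. It reads the target, or the sample, and marks at most $K$ atoms. It need not compute coefficients.

Sorting, ranks, linear systems and orthogonal projections over the rationals all take one round [5, 6]. Hence $m$ iterations of OSGA form an $m$-round algorithm.

Since OGA runs in polynomial time, an unconditional polynomial lower bound on rounds would separate P from NC. We therefore need a hypothesis. A *program* of length $T$ on $S$ binary cells is a list of $T$ instructions, each of which overwrites one cell with a Boolean function of two cells. It computes the function $\varphi:\{0,1\}^S\to\{0,1\}$ that maps the initial memory to the final value of the first cell.

**Hypothesis (H).** *For every $\gamma\in(0,1)$ there are arbitrarily large $T$ and programs of length $T$ on $S\le T^\gamma$ cells whose functions have no circuit of depth at most $T^{1-\gamma}$ and size at most $2^{S^{1-\gamma}\log^2T}$.*

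Every program can be parallelized by tabulating its $2^S$ states. Hypothesis (H) says that there is no general polynomial speed-up with far less work than this. It is stronger than $\mathrm P\ne\mathrm{NC}$. It is a worst-case form of the assumption that iterating a hash function is sequential against subexponential work, a property that provably holds for random oracles (see [4, 22]).

## 3. Approximation and learning in few rounds

### 3.1. Statistical learning theory

Let $(x_i,y_i)_{i=1}^n$ be independent samples from a distribution $\rho$ with $|y|\le1$. We write $f_\rho(x)=\mathbb E(y\mid x)$, $\|\cdot\|_\rho$ for the $L^2$ norm of the marginal of $x$, and $\|\cdot\|_n$ for the empirical norm. Atoms are functions with $\|g\|_\rho=1$, and $\Pi$ denotes truncation to $[-1,1]$. The risk of an estimator $\hat f$ is $\mathbb E\|\Pi\hat f-f_\rho\|_\rho^2$.

### 3.2. Approximation capability

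All our lower bounds come from the following theorem, which does not use (H).

**Theorem 3.1.** *Fix $\omega\ge1$ and $0<\eta<1$. Let $\gamma>0$ be sufficiently small and $T$ sufficiently large. Let $\varphi$ be computed by a program of length $T$ on $S\le T^\gamma$ cells. Let $K\le T^\omega$ be a positive integer, let $T^{-\omega}\le M\le1$, and put*

$$\Lambda=S^{1-\gamma}(\log T)^{2-\gamma},\qquad\Delta=(MT^{-3-\eta})^{1/2}.$$

*There are a dictionary $\mathcal D$ of coherence at most $M$ and vectors $f_\xi$ in the unit ball, indexed by $\xi\in\{0,1\}^S$, with the following properties.*

*(i) The pair $(\mathcal D,f_\xi)$ has bit length at most $2^\Lambda$. The map $\xi\mapsto f_\xi$ has a circuit of size $2^{O(\Lambda)}$ and depth $O(\Lambda)$.*

*(ii) If $\varphi(\xi)=1$, then $f_\xi$ lies in the convex hull of $\mathcal D$.*

*(iii) If $\varphi(\xi)=0$, then $f_\xi$ is at distance at least $\Delta$ from the span of any $K$ atoms. Moreover, some unit vector has inner product at least $\Delta$ with $f_\xi-g$ for every $g\in\mathcal D$.*

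The essential point is that $\Delta$ does not depend on $\omega$. Extra atoms therefore do not help.

**Theorem 3.2.** *Assume (H), and fix $\kappa,\mu,c\ge0$ and $\delta>0$. No $d$-round algorithm with budget $\lfloor d^\kappa\rfloor$ has the following property for all large $d$: for every dictionary of coherence at most $M=d^{-\mu}$ and every $f\in A_1(\mathcal D)$, with probability at least $2/3$ the span of the marked atoms contains a vector $u$ with*

$$\|f-u\|^2\le Md^{-3-\delta}\log^cN.$$

The exponent $3$ is attained for every dictionary by the following algorithm.

**Algorithm 1.** Given $f$, $K$ and $m$, start with weights $w_j=1/N$. Repeat Stages 1 and 2 at most $m$ times, and then perform Stage 3.

*Stage 1 (residual).* Compute $r=(I+\sum_jw_jg_jg_j^{\mathsf T})^{-1}f$ and $\Gamma=\max_j|\langle r,g_j\rangle|$. Let $j^*$ attain the maximum. If $\Gamma=0$, go to Stage 3.

*Stage 2 (greedy update).* Compute

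$$w_j^+=\frac1N\Big\lceil Nw_j\Big(1+\frac{|\langle r,g_j\rangle|}{\Gamma}\Big)\Big\rceil+\mathbf 1[j=j^*].$$

If $\sum_jw_j^+\le K$, replace $w$ by $w^+$. Otherwise discard $w^+$ and go to Stage 3.

*Stage 3 (selection).* Draw $K$ atoms independently with probabilities proportional to $w_j$. Let $\hat f$ be the projection of $f$ onto their span.

The weights are multiples of $1/N$ and never exceed $4K$, so this is an $m$-round algorithm. Random bits simulate the draws up to an exponentially small failure probability.

**Theorem 3.3.** *Let $K\ge12$ and $\|g_j\|\le1$ for all $j$. For every $f$ and every $h\in\operatorname{span}\mathcal D$,*

$$\mathbb E\|f-\hat f\|^2\le\|f-h\|^2+64\|h\|_{\mathcal L_1}^2\log^2(4NK)\Big(\frac1K+\frac1{m^3}\Big).$$

The term $1/K$ is unavoidable, as the mean of $2K$ orthonormal atoms shows. Theorems 3.2 and 3.3 thus determine the trade-off between atoms, rounds and error for general dictionaries.

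**Corollary 3.4.** *Assume (H).*

*(a) Let $0<\theta\le1$ and $0<\delta<\theta/3$. Squared error $K^{-\theta}$ on $A_1(\mathcal D)$ with $K$ atoms cannot be guaranteed for all dictionaries in $K^{\theta/3-\delta}$ rounds. Up to logarithmic factors, it can be guaranteed in $K^{\theta/3}$ rounds.*

*(b) Let $\kappa,\delta>0$. On dictionaries of coherence at most $M$, as $M\to0$, squared error $M^{1+\delta}$ cannot be guaranteed with $M^{-\kappa}$ atoms in $M^{-\delta/4}$ rounds.*

Part (a) follows from Theorem 3.3 and the case $\mu=0$ of Theorem 3.2. Part (b) is the case $\mu=4/\delta$, for which $M^{1+\delta}=Md^{-4}$.

By (b), the error $81M$ of one OSGA step is essentially the best possible in $M^{-o(1)}$ rounds. So the restriction $s\lesssim1/M$ in [14, 21] cannot be relaxed to $s\le M^{-1-\delta}$ by any change of the greedy criterion within our model.

**Corollary 3.5.** *Assume (H), and let $0<\delta<2/3$. No algorithm with $\varrho^{-2/3+\delta}$ rounds finds, with probability at least $2/3$, a strictly separating hyperplane through the origin for every labelled set in the unit ball that has such a hyperplane with margin $\varrho$.*

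This matches the depth $\widetilde O(\varrho^{-2/3})$ of [18, Theorem 1.2].

### 3.3. Learning capability

To learn with Algorithm 1, we apply it to the labels in the empirical inner product. Atoms that vanish on the sample are dropped. The others are rescaled by powers of two to have empirical norm in $(1/2,1]$.

**Theorem 3.6.** *(a) For $K\ge12$ and every $h\in\operatorname{span}\mathcal D$, this estimator has risk at most*

$$2\|h-f_\rho\|_\rho^2+C\|h\|_{\mathcal L_1}^2\log^2(4NK)\Big(\frac1K+\frac1{m^3}\Big)+C\frac{K\log(2Nn)}n,$$

*where $C$ is an absolute constant.*

*(b) Assume (H), and fix $\kappa,c\ge0$, $0<\theta\le1/2$ and $0<\delta<\theta/3$. Consider a learner that marks at most $n^\kappa$ atoms in $n^{\theta/3-\delta}$ rounds and then chooses $\hat f$ in their span by any means. It cannot have risk at most $n^{-\theta}\log^cN$ for all large $n$, all dictionaries and all $\rho$ with $f_\rho\in A_1(\mathcal D)$. This holds even for noiseless labels.*

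Taking $K\asymp n^{1/2}$ and $m\asymp n^{\theta/3}$ in (a) shows that (b) is sharp. In particular, the greedy learning rate of [2, 14] costs $n^{1/6}$ rounds, up to subpolynomial factors.

## 4. Proofs

### 4.1. Two lemmas

Let $k\ge1$ and $b,q\ge2$ be integers, and put

$$p=b^k,\qquad\lambda=\lceil\log(4k(q+1)^k)\rceil.$$

A *pattern* is a subset $\sigma\subset[k]\times[q]$ with at most one element in each set $\{i\}\times[q]$. It is *full* if $|\sigma|=k$.

Given $\lambda\times b$ matrices $A_{i,a}$ over $\mathbb F_2$, let $A_\sigma$ be the $k$-fold tensor product whose $i$th factor is $A_{i,a}$ if $(i,a)\in\sigma$, and is $I_b$ if there is no such $a$. Thus $A_\sigma$ has $p$ columns and $A_\emptyset=I_p$. If $\sigma\subset\sigma'$, then $A_{\sigma'}$ factors through $A_\sigma$.

For nonempty $\sigma$ put $\nu(\sigma)=(-1)^{|\sigma|+1}q^{-|\sigma|}$. Sums involving $\nu$ run over nonempty patterns. By the binomial theorem,

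$$\sum_\sigma\nu(\sigma)=1,\qquad\sum_\sigma|\nu(\sigma)|=2^k-1.\tag{4.1}$$

**Lemma 4.1.** *The matrices $A_{i,a}$ can be chosen so that every nonzero matrix $Q$ over $\mathbb F_2$ with $p$ rows satisfies*

$$\Big|\sum_\sigma\nu(\sigma)\mathbf 1[A_\sigma Q=0]\Big|\le\varepsilon:=\Big(\frac{2(kp)^k}q\Big)^k.$$

**Proof.** A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, its core. Choose the matrices independently and uniformly. Call a vector $x\in\mathbb F_2^p$ and a sunflower of patterns $\sigma_1,\dots,\sigma_p$ with core $\sigma_0$ *bad* if

$$A_{\sigma_0}x\ne0\quad\text{and}\quad A_{\sigma_j}x=0\ \text{ for }j=1,\dots,p.$$

A uniform $\lambda\times b$ matrix, applied along one axis, annihilates a given nonzero tensor with probability at most $2^{-\lambda}$. Condition on the matrices indexed by $\sigma_0$, and suppose that $A_{\sigma_0}x\ne0$. The events $A_{\sigma_j}x=0$ then depend on disjoint sets of matrices, and each has probability at most $k2^{-\lambda}$. So the probability that a bad pair exists is at most

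$$2^p(q+1)^{kp}(k2^{-\lambda})^p\le2^{-p}<1.$$

Fix matrices with no bad pair.

Given $Q\ne0$, let $\mathcal M$ be the family of inclusion-minimal patterns $\sigma$ with $A_\sigma Q=0$. Suppose that $p$ members of $\mathcal M$ form a sunflower. By minimality, its core does not annihilate $Q$, so some column of $Q$ gives a bad pair. Hence there is no such sunflower.

The Erdős–Rado lemma [13] says that a family of $j$-element sets with no sunflower of $p$ members has at most $j!(p-1)^j$ sets. Therefore

$$|\mathcal M|\le k\cdot k!\,p^k\le(kp)^k.$$

Each pattern $\sigma$ lies in $q^{k-|\sigma|}$ full patterns, and $A_\emptyset Q\ne0$. The sum in the lemma thus equals

$$-q^{-k}\sum_{\mathbf a\text{ full}}\ \sum_{\sigma\subset\mathbf a}(-1)^{|\sigma|}\mathbf 1[A_\sigma Q=0].$$

Suppose that some $v\in\mathbf a$ belongs to no member of $\mathcal M$ contained in $\mathbf a$. Adding $v$ to a subset of $\mathbf a$ then leaves the indicator unchanged, so the inner sum vanishes. Every other full pattern is a union of $k$ members of $\mathcal M$, with repetitions allowed. There are at most $|\mathcal M|^k$ such patterns, and each inner sum has absolute value at most $2^k$. ∎

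The next lemma is due to Bennett [3]. We include its short proof.

**Lemma 4.2.** *Let $\eta>0$, and let $\varphi$ be computed by a program of length $T\ge2$ on $S$ cells. There is a sequence of $O_\eta(ST^{1+\eta})$ gates on $O_\eta(S\log T)$ cells that takes $(\xi,0,\dots,0)$ to $(\xi,0,\dots,0,\varphi(\xi))$. Each gate applies a bijection of $\{0,1\}^3$ to three cells.*

**Proof.** Fix an integer $r\ge2$ with $2r\le r^{1+\eta}$. Let $G$ be the memory map of $r^j$ consecutive instructions. We claim that $(x,y,0)\mapsto(x,y+G(x),0)$ can be carried out with $(2r-1)^jS$ gates and $j(r-1)S$ auxiliary cells.

For $j=0$, each bit of $G(x)$ depends on at most two bits of $x$. For larger $j$, split the instructions into $r$ equal segments. Write the $r-1$ intermediate states into empty blocks, add the last state to $y$, and erase the intermediate states in reverse order. This takes $2r-1$ calls of the previous level and proves the claim.

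Pad the program to length $r^j<rT$. Compute its final state, copy the answer into a new cell, and erase the final state. ∎

### 4.2. Proof of Theorem 3.1

*Step 1: parameters.* Put $\eta_1=\eta/9$ and $k=\lceil2(\omega+3)/\eta_1\rceil$. Let $q$ be the least power of $4$ with $q\ge T^{\eta_1}$, and suppose that $\gamma\le\eta_1/(2k)$. Implied constants below depend only on $\omega$ and $\eta$.

Apply Lemma 4.2 with $\eta_1$. Choose the least $b\ge2$ for which its cells fit into a $p\times p$ matrix, where $p=b^k$. Then $p^2=O(S\log T)$, so $2(kp)^k\le\sqrt q$ for large $T$. The matrices of Lemma 4.1 therefore give

$$\varepsilon\le q^{-k/2}\le T^{-\omega-3}.\tag{4.2}$$

We may also assume that $q\ge4^k$.

*Step 2: the machine.* A state is a triple $z=(U,V,c)$ over $\mathbb F_2$. Here $U$ is a $p\times p$ matrix holding the memory, $V$ is a row of length $p$, and $c\in\mathbb F_2^3$. We allow two kinds of moves:

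- a *row move* exchanges $V$ with a specified row of $U$;
- a *register move* applies a specified bijection to the pair $(V,c)$.

Three moves exchange any entry of $U$ with any entry of $c$: bring the row into $V$, exchange the bits, and return the row. A gate thus takes $19$ moves. After the last gate, exchange the answer cell with $c_1$.

This gives moves $F_1,\dots,F_{T_1}$, independent of $\xi$, with $T_1\le T^{1+2\eta_1}$. Let $U_\xi$ hold $\xi$ padded with zeros. The states $z_t=F_tz_{t-1}$ satisfy

$$z_0=(U_\xi,0,0),\qquad z_{T_1}=\big(U_\xi,0,(\varphi(\xi),0,0)\big).$$

Put $z^*=(U_\xi,0,(1,0,0))$.

For patterns $\sigma,\tau$, define the linear map

$$\pi_{\sigma,\tau}z=(A_\sigma UA_\tau^{\mathsf T},\ VA_\tau^{\mathsf T},\ c).$$

A row move $F$ acts on $\pi_{\emptyset,\tau}z$ by an exchange of rows. Hence

$$\pi_{\emptyset,\tau}z=\pi_{\emptyset,\tau}z'\iff\pi_{\emptyset,\tau}Fz=\pi_{\emptyset,\tau}Fz'.\tag{4.3}$$

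A register move has the same property for $\pi_{\sigma,\emptyset}$, since that map retains $V$ and $c$.

For all states $z,z'$ and every $\tau$, we also have

$$\Big|\sum_\sigma\nu(\sigma)\mathbf 1[\pi_{\sigma,\tau}z=\pi_{\sigma,\tau}z']-\mathbf 1[\pi_{\emptyset,\tau}z=\pi_{\emptyset,\tau}z']\Big|\le\varepsilon.\tag{4.4}$$

Indeed, all the indicators vanish if $(V-V')A_\tau^{\mathsf T}\ne0$ or $c\ne c'$. Otherwise let $Q=(U-U')A_\tau^{\mathsf T}$, and use (4.1) if $Q=0$ and Lemma 4.1 if $Q\ne0$.

The same bound holds with $\sigma$ fixed, the sum taken over $\tau$, and $\pi_{\sigma,\emptyset}$ in the last term. In that case take $Q^{\mathsf T}$ to be $A_\sigma(U-U')$ with the row $V-V'$ appended.

*Step 3: state vectors.* Take orthonormal coordinate vectors $e(t,\sigma,\tau,y)$, where $0\le t\le T_1$, the patterns $\sigma,\tau$ are nonempty, and $y$ is in the range of $\pi_{\sigma,\tau}$. Define

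$$\Phi_t(z)=\sum_{\sigma,\tau\ne\emptyset}q^{-(|\sigma|+|\tau|)/2}\,e(t,\sigma,\tau,\pi_{\sigma,\tau}z).$$

Define $\Psi_t(z)$ by the same sum with the additional signs $(-1)^{|\sigma|+|\tau|}$. Both vectors have norm $2^k-1$, and

$$\langle\Psi_t(z'),\Phi_t(z)\rangle=\sum_{\sigma,\tau}\nu(\sigma)\nu(\tau)\mathbf 1[\pi_{\sigma,\tau}z=\pi_{\sigma,\tau}z'].\tag{4.5}$$

Let $\min\tau$ be the element of $\tau$ with the least first coordinate, and let $v\in[k]\times[q]$. If $F_t$ is a row move, let $\chi_{t,v}(z)$ be the part of $\Phi_{t-1}(z)-\Phi_t(F_tz)$ formed by the summands with $\min\tau=v$. For a register move, use the summands with $\min\sigma=v$. In both cases,

$$\sum_v\chi_{t,v}(z)=\Phi_{t-1}(z)-\Phi_t(F_tz).\tag{4.6}$$

Let $\mathcal W$ be the set of vectors $\chi_{t,v}(z)$ over all $t$, all $v$ and all states $z$. It does not depend on $\xi$. We need three facts about it.

First, $\sum_{\min\tau=v}|\nu(\tau)|\le2^{k-1}/q$. With (4.1), this gives $\|\chi\|^2\le4^k/q\le1$ for every $\chi\in\mathcal W$.

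Second, $\mathcal W$ is small. For a row move, $\pi_{\emptyset,\{v\}}z$ determines $\pi_{\emptyset,\{v\}}F_tz$ by (4.3). These two values determine every summand of $\chi_{t,v}(z)$, because each of its patterns $\tau$ contains $v$. For a register move, $\pi_{\{v\},\emptyset}z$ likewise determines $\chi_{t,v}(z)$. Either value has at most $\ell=5\lambda p^2/b$ bits. Thus

$$|\mathcal W|\le T_1kq\,2^\ell,$$

and there are at most $(T_1+1)(q+1)^{2k}2^\ell$ coordinates.

Third, the vector $\psi=\sum_{t=0}^{T_1}\Psi_t(z_t)$, built from the true run on $\xi$, satisfies

$$|\langle\psi,\chi\rangle|\le\varepsilon\qquad\text{for every }\chi\in\mathcal W.\tag{4.7}$$

For a row move, $\langle\psi,\chi_{t,v}(z)\rangle$ equals

$$\sum_{\min\tau=v}\nu(\tau)\Big(\sum_\sigma\nu(\sigma)\mathbf 1[\pi_{\sigma,\tau}z=\pi_{\sigma,\tau}z_{t-1}]-\sum_\sigma\nu(\sigma)\mathbf 1[\pi_{\sigma,\tau}F_tz=\pi_{\sigma,\tau}z_t]\Big).$$

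By (4.3) and (4.4), the two inner sums are within $\varepsilon$ of the same indicator. The total therefore has absolute value at most $2\varepsilon\cdot2^{k-1}/q\le\varepsilon$. For a register move, exchange the roles of $\sigma$ and $\tau$.

*Step 4: the dictionary.* Choose a power of two $\alpha$ with $M/16<\alpha^2\le M/4$, and put $R=2K+\lceil1/M\rceil$. For each $\chi\in\mathcal W$, add a separate orthogonal copy of $\mathbb R^R\otimes\mathbb R^4$ to the space. By the four-square theorem, there is $\zeta_\chi\in\mathbb Q^4$ with

$$R(R-1)\|\zeta_\chi\|^2=1-\alpha^2\|\chi\|^2=:\beta_\chi\in[3/4,1].$$

Let $\mathcal D$ consist of the vectors

$$g_{\chi,j}=\alpha\chi+(Re_j-\mathbf 1)\otimes\zeta_\chi,\qquad\chi\in\mathcal W,\ 1\le j\le R,$$

where the second term lies in the copy belonging to $\chi$. These are unit vectors, and their mean over $j$ is $\alpha\chi$.

Atoms with different $\chi$ have inner product at most $\alpha^2$ in absolute value. Distinct atoms with the same $\chi$ have inner product $\alpha^2\|\chi\|^2-\beta_\chi/(R-1)$. Hence the coherence is at most $M$.

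With $B=T_1kq$, define

$$f_\xi=\frac\alpha B\big(\Phi_0(z_0)-\Phi_{T_1}(z^*)\big),\qquad\|f_\xi\|=\frac{\sqrt2\,\alpha(2^k-1)}B\le1.\tag{4.8}$$

*Step 5: verification.* All coordinates are rationals with $O(\log T)$ bits. By the counts in Step 3,

$$\log L=O(\ell+\log T)=O\big((S\log T)^{1-1/(2k)}\log T\big).$$

Since $\gamma<1/(2k)$, this is at most $\Lambda$ for large $T$. Each coordinate of $f_\xi$ is a constant times the indicator of a system of affine equations in $\xi$ over $\mathbb F_2$. This proves (i).

If $\varphi(\xi)=1$, then $z^*=z_{T_1}$. Summing (4.6) along the run shows that $f_\xi$ is the mean of the $B$ vectors $\alpha\chi_{t,v}(z_{t-1})$. Each of these is a mean of atoms, which proves (ii).

Suppose now that $\varphi(\xi)=0$. Then $z^*$ and $z_{T_1}$ differ in the component $c$, which every $\pi_{\sigma,\tau}$ retains. By (4.1) and (4.5),

$$\langle\psi,f_\xi\rangle=\alpha/B.$$

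Let $u=\sum x_{\chi,j}g_{\chi,j}$ have at most $K$ terms, and put $E=\|f_\xi-u\|$. The target vanishes on the added coordinates. Restricting to them and using Cauchy–Schwarz with $R\ge2K$, we get

$$E^2\ge\sum_\chi\beta_\chi\frac{R\sum_jx_{\chi,j}^2-(\sum_jx_{\chi,j})^2}{R-1}\ge\frac38\|x\|_2^2\ge\frac{\|x\|_1^2}{4K}.$$

Together with (4.7) and $\alpha\le1/2$, this yields

$$\frac\alpha B\le\|\psi\|E+\alpha\varepsilon\|x\|_1\le(\|\psi\|+\varepsilon\sqrt K)E\le2\|\psi\|E.$$

The last step uses $\varepsilon\sqrt K\le1\le\|\psi\|$, which follows from (4.2). Also $\varepsilon\le1/(2B)$, so $\langle\psi,f_\xi-g\rangle\ge\alpha/(2B)$ for every atom $g$.

Both quantities in (iii) are therefore at least $\alpha/(2B\|\psi\|)$. Since $\|\psi\|^2\le4^k(T_1+1)$,

$$\Big(\frac\alpha{2B\|\psi\|}\Big)^2\ge\frac{M}{O(q^2T_1^3)}\ge\frac M{O(T^{3+8\eta_1})}\ge\Delta^2$$

for large $T$. This proves (iii). ∎

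### 4.3. Proofs of Theorem 3.2 and Corollary 3.5

**Lemma 4.3.** *Suppose that there are constants $\eta,C>0$ such that, for all small $\gamma$ and large $T$, every $\varphi$ as in Theorem 3.1 has a randomized circuit with one-sided error at most $1/3$, size at most $2^{C\Lambda}$ and depth at most $T^{1-\eta}\Lambda^C$. Then (H) is false.*

**Proof.** We use Adleman's argument [1]. Running $S+1$ independent copies reduces the error on each input to $3^{-S-1}$. Some fixed choice of the random bits is then correct on all $2^S$ inputs.

Since $\Lambda\le T^{2\gamma}$ for large $T$, the resulting depth is at most $T^{1-\gamma}$ when $\gamma$ is small enough. Since $\Lambda=o(S^{1-\gamma}\log^2T)$, the size is at most $2^{S^{1-\gamma}\log^2T}$ for large $T$. ∎

**Proof of Theorem 3.2.** Suppose that such an algorithm exists. Choose $\eta$ with $(1-\eta)(3+\delta)>3+\eta$. Apply Theorem 3.1 with

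$$\omega=1+\kappa+\mu,\qquad d=\lceil T^{1-\eta}\rceil,\qquad K=\lfloor d^\kappa\rfloor,\qquad M=d^{-\mu}.$$

We have $\log N\le\Lambda\le T^{2\gamma}$. For small $\gamma$ and large $T$, the promised squared error is therefore at most $\Delta^2/4$.

On input $\xi$, compute $f_\xi$ and run the algorithm. In one more round, compute the squared distance from $f_\xi$ to the span of the marked atoms. Accept if at most $K$ atoms are marked and this squared distance is below a fixed power of two in $(\Delta^2/4,\Delta^2)$.

By (iii), the circuit never accepts when $\varphi(\xi)=0$. By (ii), it accepts with probability at least $2/3$ when $\varphi(\xi)=1$. By (i), it has the size and depth required in Lemma 4.3, which contradicts (H). ∎

**Proof of Corollary 3.5.** Apply Theorem 3.1 with $K=M=\omega=1$. Give the points $(f_\xi-g)/2$, $g\in\mathcal D$, the label $+1$. If $\varphi(\xi)=0$, they have margin at least $\Delta/2$. If $\varphi(\xi)=1$, their convex hull contains the origin, so no strict separator exists.

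Run the supposed algorithm with a power of two $\varrho\in[\Delta/4,\Delta/2]$ and check its output. This computes $\varphi$ with one-sided error in $O(T^{(3+\eta)(1/3-\delta/2)})$ rounds. For small $\eta$ this is at most $T^{1-\eta}$, and Lemma 4.3 applies. ∎

### 4.4. Proof of Theorem 3.3

For weights $w$, put

$$W=\sum_jw_j,\qquad J=\sum_jw_j\langle r,g_j\rangle^2,\qquad a=\langle r,f\rangle-\|f-h\|^2.$$

Since $f=r+\sum_jw_j\langle r,g_j\rangle g_j$, we have $\langle r,f\rangle=\|r\|^2+J$.

In Stage 3, the average of the $K$ sampled vectors $W\langle r,g_j\rangle g_j$ has mean $f-r$ and variance at most $WJ/K\le J$. Hence $\mathbb E\|f-\hat f\|^2\le\langle r,f\rangle$, and it suffices to bound the final value $a_*$ of $a$. We may assume that $a_*>0$. The weights only increase, so $a$ never increases and $a\ge a_*$ throughout.

The inequality $2\langle r,f-h\rangle\le\|r\|^2+\|f-h\|^2$ gives

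$$2\langle r,h\rangle\ge a+J.\tag{4.9}$$

In particular $\Gamma>0$. Let $Y_t=(a+J)/\Gamma$ at the $t$th update. Let $Y=\sum_tY_t$, including the discarded update if there is one.

Write $h=\sum_jc_jg_j$ with $\sum_j|c_j|=\|h\|_{\mathcal L_1}$. The quantity $\sum_j|c_j|\log(Nw_j)$ starts at zero. By (4.9) and $\log(1+x)\ge x$ on $[0,1]$, the $t$th update raises it by at least $Y_t/2$. Every computed weight is at most $4K$, so

$$Y\le2\|h\|_{\mathcal L_1}\log(4NK).\tag{4.10}$$

Each update adds at least $g_{j^*}g_{j^*}^{\mathsf T}$ to a matrix that dominates $I$. By the Sherman–Morrison formula, it lowers $a$ by at least $\Gamma^2/2\ge a^2/(2Y_t^2)$. A retained update therefore raises $1/a$ by at least $1/(2Y_t^2)$. If $m'$ updates are retained, Hölder's inequality gives

$$\frac1{a_*}\ge\frac{(m')^3}{2Y^2}.\tag{4.11}$$

If $m'=m$, then $a_*\le2Y^2/m^3$. Otherwise an update was discarded. By Cauchy–Schwarz, the $t$th update raises $W$ by at most

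$$2+\sqrt{WJ}/\Gamma\le2+Y_t\sqrt{K/a_*}.$$

Hence $K<2m'+3+Y\sqrt{K/a_*}$. If $2m'+3\le K/2$, this gives $a_*\le4Y^2/K$. If not, then $m'\ge K/8$, and (4.11) gives $a_*\le16Y^2/K$. In every case, (4.10) completes the proof. ∎

### 4.5. Proof of Theorem 3.6

For (a) we use a standard estimate. If $\hat f$ is any estimator that combines at most $K$ of $N$ fixed functions, then

$$\mathbb E\|\Pi\hat f-f_\rho\|_\rho^2\le2\,\mathbb E\big(\|y-\Pi\hat f\|_n^2-\|y-f_\rho\|_n^2\big)+C\frac{K\log(2Nn)}n.\tag{4.12}$$

This follows from [15, Theorems 9.4, 9.5 and 11.4] and a union bound over supports, as in the proof of [2, Theorem 3.1].

Let $h=\sum_jc_jg_j$ be an optimal representation. On the sample, its coefficient sum with respect to the rescaled atoms is at most $2\sum_j|c_j|\|g_j\|_n$. The square of this quantity has expectation at most $4\|h\|_{\mathcal L_1}^2$. Truncation does not increase the empirical error, and

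$$\mathbb E\big(\|y-h\|_n^2-\|y-f_\rho\|_n^2\big)=\|h-f_\rho\|_\rho^2.$$

Inserting Theorem 3.3 into (4.12) proves (a).

For (b), suppose that such a learner exists. Put $n=\lceil T^{(3+2\eta)/\theta}\rceil$, with $\eta$ so small that $n^{\theta/3-\delta}\le T^{1-\eta}$ for large $T$. Apply Theorem 3.1 with $M=1$, $K=\lfloor n^\kappa\rfloor$ and a large enough $\omega$. Identify each vector $u$ with the function $x\mapsto\langle u,x\rangle$.

Write $f=f_\xi$, and let $P$ be the projection onto $f^\perp$. Let $x'$ be a vector of independent uniform signs. Let $\zeta$ be independent of $x'$, equal to $0$ with probability $1/2$ and to each of $\pm\sqrt2$ with probability $1/4$. Define $\rho$ by

$$x=Px'+\zeta f/\|f\|,\qquad y=\langle f,x\rangle=\zeta\|f\|.$$

By (4.8), these samples are rational and $|y|\le1/2$ for large $T$. They can be generated from $f$ in one round, together with the values of all atoms on them.

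For every $u$, we have $\mathbb E\langle u,x\rangle^2=\|u\|^2$ and $\mathbb E\langle u,x\rangle^4\le3\|u\|^4$. The atoms are thus normalized. By the Paley–Zygmund inequality, $\langle u,x\rangle^2\ge\|u\|^2/2$ with probability at least $1/12$. Since $|\Pi u-f|\ge\min\{|u-f|,1/2\}$ almost surely, it follows that

$$\|\Pi u-f\|_\rho^2\ge\frac1{12}\min\Big\{\frac{\|u-f\|^2}2,\frac14\Big\}.$$

If $\varphi(\xi)=1$, then $f_\rho=f\in A_1(\mathcal D)$. By Markov's inequality, with probability at least $2/3$,

$$\|\hat f-f\|^2\le72\,n^{-\theta}\log^cN\le\Delta^2/4,$$

provided that $\gamma$ is small and $T$ is large. The distance test in the proof of Theorem 3.2 now computes $\varphi$ with one-sided error. By Lemma 4.3, this contradicts (H). ∎

## 5. Concluding remarks

We have shown that sparse approximation of a convex hull can carry out an arbitrary small-memory computation, even when the dictionary is incoherent and the number of atoms is an arbitrarily large polynomial. Under (H), this fixes the exponent of the parallel time of greedy approximation, of greedy learning and of linear separation. It also shows that the step-size restriction of OSGA reflects a limitation of all algorithms of polynomial work. Three remarks describe what is not settled.

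**Remark 5.1.** Theorems 3.1, 3.3 and 3.6(a) are unconditional. The lower bounds depend on (H), and we do not know whether $\mathrm P\ne\mathrm{NC}$ suffices. The restriction to polynomial work matters for our proof, because work quasi-polynomial in the size of our dictionaries is enough to tabulate all machine states.

**Remark 5.2.** Theorem 3.2 is sharp for general dictionaries, and for incoherent dictionaries when $d=M^{-o(1)}$. In the intermediate range, the lower bound is $Md^{-3-o(1)}$, while Lemma 2.1 and Theorem 3.3 give $\min\{M/d,\,d^{-3}\}$ up to logarithms. We have not closed this gap.

**Remark 5.3.** Theorem 3.6(b) covers estimators that are truncated combinations of polynomially many atoms, as those of [2, 14] are. It does not cover arbitrary predictors. Its dictionaries satisfy $\log N\le n^{\epsilon}$ with $\epsilon>0$ as small as desired, but $N$ need not be polynomial in $n$.
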